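# MAXIMAL PARABOLIC REGULARITY AND STABILITY OF OPTIMAL CONTROLS FOR QUASILINEAR EQUATIONS WITH A MEASURABLE NONLINEARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\partial_tu-\nabla\cdot\xi(u)\mu\nabla u=f$ on a bounded Lipschitz domain in $\mathbb R^d$, $d\ge2$, with mixed boundary conditions and a symmetric, bounded, elliptic matrix function $\mu$. The nonlinearity $\xi$ is only measurable, with arbitrary positive lower and upper bounds. Let $0<\zeta<2$, $1<s<\infty$, and let $p$ lie between $2$ and $s$. For the Kirchhoff transform of $u$ we prove maximal regularity on $L^s((0,T);H_A^{-\zeta,p})$, in the Bessel scale of $A=-\nabla\cdot\mu\nabla$ and uniformly in $\xi$, provided that $1-\zeta/2\le1/s+1/p\le2-\zeta/2$. This condition is necessary already for the Laplacian. In particular, elliptic $W^{1,p}$-regularity passes to the quasilinear equation for $4/3\le p\le4$, and in general for no other $p$. For tracking problems with a bounded target, consider a minimizer with quadratic growth, a continuous state and locally Lipschitz $\xi$. We show that it is stable under measurable perturbations of $\xi$ in $L^r(\mathbb R)$, with the sharp exponent $r/(r+1)$.

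*Key words and phrases.* Quasilinear parabolic equation, maximal parabolic regularity, measurable nonlinearity, optimal control, stability.

## 1. Introduction

This article examines how a quasilinear parabolic control problem depends on its nonlinearity. With control $q$ and state $u$, the model problem reads

$$\text{Minimize } J(u,q):=\tfrac12\|u-\hat u\|^2_{L^2(I\times\Omega)}+\tfrac\lambda2\|q\|^2_{L^2(\Lambda)},\tag{1.1a}$$

$$\partial_tu-\nabla\cdot\xi(u)\mu\nabla u=Bq\ \text{ in } I\times\Omega,\qquad u(0)=u_0,\tag{1.1b}$$

$$q\in Q_{ad},\tag{1.1c}$$

where $I=(0,T)$. In heat conduction, $\xi$ is a material law that comes from measurements and may jump at a phase transition. Two questions arise. Which regularity of the state follows from the bounds $0<\xi_\bullet\le\xi\le\xi^\bullet$ alone? And how far does an optimal control move when $\xi$ is changed?

Both questions are prompted by the work of Bonifacius and Neitzel [6]. Building on [22], they prove maximal parabolic regularity on $L^s(I;H_D^{-\zeta,p})$ with a bound that is uniform for equi-Lipschitz families of nonlinearities. Under second order sufficient conditions they deduce that a perturbation of size $\varepsilon$ moves the control by $O(\sqrt\varepsilon)$ if it is measured in the supremum norm, and by $O(\varepsilon)$ if it is measured in $C^1$. The regularity theory has been extended to a larger part of the Bessel scale in [17], and smooth data are treated in [10]. For Calderón–Zygmund estimates with solution-dependent coefficients we refer to [16]. All these results require the coefficient to be continuous in $u$.

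For measurable $\xi$ one can insert the solution into the coefficient and apply linear theory. This gives exponents in a neighborhood of $2$ that depends on the ellipticity; cf. [15]. No more can be obtained in this way: Dong and Li [13] have shown that for every $p\ne2$ the linear $L^p$ gradient estimate fails for some bounded measurable elliptic coefficient, even in one space dimension. See also [4].

We show that the quasilinear equation behaves much better than the linear one. Let $\mu$ be symmetric, $A=-\nabla\cdot\mu\nabla$, $H_A^{\theta,p}=(1+A)^{-\theta/2}L^p$, and $K(u)=\int_0^u\xi$. Let $0<\zeta<2$ and let $p$ lie between $2$ and $s$. For the right-hand side $f$ and $u_0=0$ we prove

$$\|\partial_tu\|_{L^s(I;H_A^{-\zeta,p})}+\|K(u)\|_{L^s(I;H_A^{2-\zeta,p})}\le c\|f\|_{L^s(I;H_A^{-\zeta,p})},\tag{1.2}$$

with $c$ depending on $\xi$ only through $\xi_\bullet$ and $\xi^\bullet$, whenever

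$$1-\frac\zeta2\le\frac1s+\frac1p\le2-\frac\zeta2.\tag{1.3}$$

The range (1.3) depends neither on the dimension nor on $\xi^\bullet/\xi_\bullet$. Outside of it, (1.2) fails for $\mu=\mathrm{Id}$ and a suitable $\xi$ with two values. If $1+A\colon W^{1,p}_D\to W_D^{-1,p}$ is an isomorphism, the case $s=p$, $\zeta=1$ becomes

$$\|\nabla u\|_{L^p(I\times\Omega)}\le c\|f\|_{L^p(I;W_D^{-1,p})}\qquad\text{for }\ \tfrac43\le p\le4 .$$

Moreover, $K(u)$ converges strongly in the norm of (1.2) if $\xi$ converges only weakly-$*$. Continuous dependence in $L^1$ is classical [5].

Concerning the second question, let $\xi$ be locally Lipschitz and $\hat u$ bounded. Let $\bar q$ be a minimizer with quadratic growth and a continuous state. For every measurable $\tilde\xi$ with the same bounds that is close to $\xi$ in $L^r(\mathbb R)$, we find a local solution $\tilde q$ of the perturbed problem with

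$$\|\tilde q-\bar q\|_{L^2(\Lambda)}\le c\|\tilde\xi-\xi\|_{L^r(\mathbb R)}^{r/(r+1)},\qquad1\le r\le\infty .$$

The exponent is optimal. For $r=\infty$ it equals one, so in this setting the rate $\sqrt\varepsilon$ of [6] improves to $\varepsilon$.

The proof of (1.2) works with oscillations in time, because these are comparable for $u$ and $K(u)$. On each parabolic cylinder we remove the high frequencies of $f$ and compare $u$ with the resulting solution of the nonlinear equation. The regularity of the comparison solution produces the left inequality in (1.3), and the comparison error produces the right one.

Several ingredients come from elsewhere. Comparison arguments of this kind go back to Caffarelli and Peral [7] and, for fractional differentiability, to work such as [23]. Lemma 3.1 is a version of the improved duality lemma of [9]. The exponent $4$ is known as the sharp uniform integrability of the pressure gradient in porous medium models [12]. Our counterexamples use self-similar solutions of the types found by Caffarelli and Stefanelli [8] and by Kamin, Peletier and Vázquez [18]. Kriventsov and Soria-Carro [19] have used the former type to exhibit unbounded gradients.

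Section 2 fixes the setting. Estimate (1.2) is proved in Section 3, and the necessity of (1.3) in Section 4. Section 5 treats the control problem. Tools from harmonic analysis and the self-similar profiles are deferred to the appendix.

## 2. Notation and assumptions

### 2.1. Notation

We write $L^n=L^n(\Omega)$ and denote the conjugate exponent by $n'$. For points $z=(t,x)$ of $\mathbb R\times\Omega$ we use the metric $|z_1-z_2|=\max\{|t_1-t_2|^{1/2},|x_1-x_2|\}$. Its balls are the cylinders

$$C_r(z)=I_r(t)\times\Omega_r(x),\qquad I_r(t)=(t-r^2,t+r^2),\qquad\Omega_r(x)=\Omega\cap B_r(x).$$

For $C=J\times G$ we define mixed means and maximal functions by

$$\langle g\rangle_{s_*,p_*;C}=|J|^{-1/s_*}|G|^{-1/p_*}\|g\|_{L^{s_*}(J;L^{p_*}(G))},\qquad M_{s_*,p_*}g(z)=\sup_{r>0}\langle g\rangle_{s_*,p_*;C_r(z)} .$$

We abbreviate $\langle g\rangle_{n;C}=\langle g\rangle_{n,n;C}$ and $M=M_{1,1}$. The *oscillation in time* of a function $w$ is

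$$O_r[w](z)=\frac1{|I_r|^2|\Omega_r(x)|}\int_{\Omega_r(x)}\int_{I_r(t)}\int_{I_r(t)}|w(t_1,y)-w(t_2,y)|\,dt_1\,dt_2\,dy .$$

In Section 3, the generic constant $c$ depends only on the data in the following assumptions and on the exponents. It never depends on the individual nonlinearity.

### 2.2. Assumptions

**Assumption 1.** *The set $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain in the sense of bi-Lipschitz charts, $\Gamma_D\subset\partial\Omega$ is closed, and $0<T<\infty$.*

Let $W_D^{1,p}$ be the closure in $W^{1,p}(\Omega)$ of the smooth functions vanishing near $\Gamma_D$, and let $W_D^{-1,p}=(W_D^{1,p'})^*$.

**Assumption 2.** *The function $\mu\colon\Omega\to\mathbb R^{d\times d}$ is measurable, bounded, symmetric and uniformly elliptic.*

Let $A$ be the self-adjoint operator associated with the form $\int_\Omega\mu\nabla v\cdot\nabla\varphi$ on $W^{1,2}_D$, and let $\mathcal D(A)$ be its domain. We use the same letter for its realizations in other spaces.

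**Assumption 3.** *Numbers $0<\xi_\bullet\le\xi^\bullet$ are fixed.*

Let $\Xi$ be the set of all Borel functions $\xi\colon\mathbb R\to[\xi_\bullet,\xi^\bullet]$. For $K(u)=\int_0^u\xi$ we have $-\nabla\cdot\xi(u)\mu\nabla u=AK(u)$. It costs nothing to let $K$ depend on $x$. We therefore denote by $\mathcal K$ the set of Carathéodory functions $K\colon\Omega\times\mathbb R\to\mathbb R$ with

$$K(x,0)=0,\qquad\xi_\bullet\le\frac{K(x,u_1)-K(x,u_2)}{u_1-u_2}\le\xi^\bullet\quad(u_1\ne u_2).$$

We write $K_n\to K$ if $K_n(x,\cdot)\to K(x,\cdot)$ pointwise for almost all $x$. On $\Xi$ this is weak-$*$ convergence.

We shall use the following known facts.

**Proposition 2.1.**

(i) *For $x\in\Omega$ and $0<r\le2$ one has $c^{-1}r^d\le|\Omega_r(x)|\le cr^d$. Moreover, the parabolic Sobolev inequality holds:*
$$\iint|v|^{2+4/d}\le c\Big(\sup_t\int_\Omega v^2\Big)^{2/d}\iint(|\nabla v|^2+v^2).$$

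(ii) ([25, Chapter 6]) *The kernel $h_t$ of $e^{-t(1+A)}$ satisfies*
$$|h_t(x,y)|+t|\partial_th_t(x,y)|\le ct^{-d/2}e^{-|x-y|^2/(ct)}.$$

(iii) ([25, Chapter 4], [20]) *Let $a\colon\Omega\to(0,\infty)$ be measurable with $a$ and $1/a$ bounded. Then $-aA$ generates a symmetric sub-Markovian semigroup on $L^2(\Omega,dx/a)$. Hence $aA$ has maximal parabolic regularity on $L^n$ for $1<n<\infty$.*

(iv) ([11]) *For $1<p<\infty$, the operator $1+A$ has a bounded $H^\infty$-calculus on $L^p$ of angle less than $\pi/2$.*

For $\theta\in\mathbb R$ and $1<p<\infty$, let $H_A^{\theta,p}$ be the fractional domain or extrapolation space with norm $\|v\|_{\theta,p}=\|(1+A)^{\theta/2}v\|_{L^p}$.

*Remark 2.2.* Suppose that the geometry is regular in the sense of Gröger, as in [6], and let $p\ge2$. Then $H_A^{-1,p}=W_D^{-1,p}$ by [3, Theorem 5.1]. Consequently $H_A^{-\zeta,p}=[L^p,W_D^{-1,p}]_\zeta$ for $0<\zeta<1$. This is the space used in [6], and $H_A^{2-\zeta,p}$ is the domain of $A$ in it. If in addition $1+A\colon W_D^{1,p}\to W_D^{-1,p}$ is an isomorphism, then $H_A^{\pm1,p}=W_D^{\pm1,p}$. By duality the same identities hold for $p'$.

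## 3. The state equation with a measurable nonlinearity

For $K\in\mathcal K$ we consider

$$\partial_tu+Aw=f,\qquad w=K(\cdot,u).\tag{3.1}$$

We call $u$ a *strong solution* on a bounded interval $J$ if $w\in W^{1,2}(J;L^2)\cap L^2(J;\mathcal D(A))$ and (3.1) holds almost everywhere. The time increments of $u$ and $w$ are comparable. Hence $\partial_tw=a\,\partial_tu$ for some measurable $a$ with values in $[\xi_\bullet,\xi^\bullet]$.

### 3.1. The dual equation and strong solutions

**Lemma 3.1.** *There is $p_0>2$ with the following property. Let $J=(t_0,t_1)$ with $|J|\le T+8$, let $a\colon J\times\Omega\to[\xi_\bullet,\xi^\bullet]$ be measurable, and let $p_0'\le n\le p_0$. For $\varphi\in L^n(J\times\Omega)$ the problem*

$$-\partial_t\psi+aA\psi=\varphi,\qquad\psi(t_1)=0,\tag{3.2}$$

*has exactly one solution with $\partial_t\psi,A\psi\in L^n(J\times\Omega)$. It satisfies*

$$\|\partial_t\psi\|_{L^n(J\times\Omega)}+\|A\psi\|_{L^n(J\times\Omega)}\le c\|\varphi\|_{L^n(J\times\Omega)},\qquad\|\psi\|_\infty\le|J|\,\|\varphi\|_\infty .$$

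*Proof.* Let $\mathcal M=\xi^\bullet A(-\partial_t+\xi^\bullet A)^{-1}$, with terminal value zero. Testing with $A\psi$ shows that $\mathcal M$ has norm at most $1$ on $L^2(J\times\Omega)$. By Proposition 2.1 (iii) it is bounded on $L^n(J\times\Omega)$ for $1<n<\infty$, uniformly in $J$. The Riesz–Thorin theorem therefore shows that $(1-\xi_\bullet/\xi^\bullet)\|\mathcal M\|$ stays below a fixed number less than $1$ for $n$ near $2$. In terms of $g=(-\partial_t+\xi^\bullet A)\psi$, equation (3.2) reads
$$g-(1-a/\xi^\bullet)\mathcal Mg=\varphi,$$
and it is solved by a Neumann series.

If $a$ is piecewise constant in time, the supremum bound follows from Proposition 2.1 (iii) and Duhamel's formula. In general, take such coefficients $a_i$, with the same bounds, that converge to $a$ almost everywhere. The corresponding solutions satisfy
$$(-\partial_t+a_iA)(\psi_i-\psi)=(a-a_i)A\psi\to0\quad\text{in }L^2(J\times\Omega).$$
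Thus $\psi_i\to\psi$, and the bound persists. □

Let $u_1,u_2\in L^2(J\times\Omega)$ solve (3.1) with data $K_i\in\mathcal K$ and $f_i\in L^2(J;\mathcal D(A)^*)$, and let $u_1(t_0)=u_2(t_0)$. Write $K_1(u_1)-K_1(u_2)=a(u_1-u_2)$ with $\xi_\bullet\le a\le\xi^\bullet$. If $\psi$ solves (3.2) with this $a$ and with $\varphi\in L^2(J\times\Omega)$, integration by parts gives

$$\iint(u_1-u_2)\varphi=\int_J\langle f_1-f_2,\psi\rangle-\iint(K_1-K_2)(u_2)\,A\psi .\tag{3.3}$$

**Proposition 3.2.** *For $f\in L^2(I\times\Omega)$ there is exactly one strong solution with $u(0)=0$. It is bounded if $f$ is bounded.*

*Proof.* Existence is classical; cf. [1]. Each step of the implicit Euler scheme is a strictly convex minimization problem for $w^i\in W_D^{1,2}$. Testing with $w^i-w^{i-1}$ bounds the interpolants in $W^{1,2}(I;L^2)\cap L^\infty(I;W^{1,2}_D)$. They are thus compact in $L^2(I\times\Omega)$, and any limit is a strong solution. Uniqueness follows from (3.3). Finally, $\partial_tw+aAw=af$, so Lemma 3.1 with time reversed gives boundedness. □

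Since $T$ is arbitrary, we may extend $f$ by zero and regard this solution as defined on $\mathbb R$, with $u=0$ for $t\le0$.

### 3.2. Local decay of the oscillation in time

In this subsection $0<r\le1$, and $u$ is a bounded strong solution on $I_r(t)$ with bounded right-hand side $f$. Cylinders without a specified center are centered at $z=(t,x)$. We set

$$\Theta=O_r[w](z)+r^2\|f\|_{L^\infty(C_r)} .$$

**Lemma 3.3.** *One has $|w(t_1,y)-w(t_2,y)|\le c\Theta$ for almost all $t_1,t_2\in I_{r/2}$ and $y\in\Omega_{r/2}$. Furthermore, $r^2\langle\partial_tw\rangle_{2;C_{r/4}}\le c\Theta$.*

*Proof.* *Step 1: Subtracting a time average.* Choose $\omega\in C_c^\infty(I_{r/4})$ with $\int\omega=1$, $0\le\omega\le cr^{-2}$ and $|\omega'|\le cr^{-4}$. Put
$$\bar w=\int\omega w\,dt\in\mathcal D(A),\qquad v=w-\bar w,\qquad m=r^2\|f\|_{L^\infty(C_r)},$$
and define $\bar u$ by $K(\cdot,\bar u)=\bar w$. The equation gives $A\bar w=\int\omega f\,dt+\int\omega'(u-\bar u)\,dt$. Hence

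$$\partial_tu+Av=g,\qquad|g(\cdot,y)|\le\frac c{r^2}\Big(m+\frac1{|I_{r/4}|}\int_{I_{r/4}}|v(t_1,y)|\,dt_1\Big)\ \text{ on }C_r .\tag{3.4}$$

*Step 2: Moser iteration.* Let $r/4\le\rho<\rho'\le r$. Take a cutoff function $\chi$ that equals $1$ on $C_\rho$, vanishes outside $C_{\rho'}$, and satisfies $|\nabla\chi|^2+|\partial_t\chi|\le c(\rho'-\rho)^{-2}$. For $n\ge2$ we have $|v|^{n-2}v\,\partial_tu=\partial_t\Psi$, where

$$\Psi=\int_{\bar u}^u|K(\cdot,\eta)-\bar w|^{n-2}(K(\cdot,\eta)-\bar w)\,d\eta,\qquad\frac{|v|^n}{n\xi^\bullet}\le\Psi\le\frac{|v|^n}{n\xi_\bullet}.$$

Test (3.4) with $\chi^2|v|^{n-2}v$. Since $I_{r/4}\subset I_{\rho'}$, the inequalities of Young and Jensen control the term containing $g$. We obtain

$$\sup_t\int_\Omega\chi^2|v|^n+\iint|\nabla(\chi|v|^{n/2})|^2\le\frac{cn}{(\rho'-\rho)^2}\iint_{C_{\rho'}}(|v|^n+m^n).\tag{3.5}$$

Set $Y(n,\rho)=\max\{m,\ r^{-(d+2)/n}\|v\|_{L^n(C_\rho)}\}$. By Proposition 2.1 (i),

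$$Y\big(n(1+2/d),\rho\big)\le\Big(\frac{cnr^2}{(\rho'-\rho)^2}\Big)^{1/n}Y(n,\rho').$$

We iterate this from $n=2$ and then use $Y(2,\rho')^2\le Y(\infty,\rho')Y(1,r)$. This yields

$$Y(\infty,\rho)\le c\Big(\frac r{\rho'-\rho}\Big)^{\frac{d+2}2}Y(2,\rho')\le\frac12Y(\infty,\rho')+c\Big(\frac r{\rho'-\rho}\Big)^{d+2}Y(1,r).$$

As $v$ is bounded, the first term can be absorbed by the iteration lemma [14, Lemma V.3.1]. Thus $Y(\infty,r/2)\le cY(1,r)\le c\Theta$, which proves the first assertion.

*Step 3: The time derivative.* By Step 2 and (3.5) with $n=2$, we have $\iint_{C_{r/3}}|\nabla v|^2\le cr^d\Theta^2$ and $|g|\le cr^{-2}\Theta$ on $C_{r/3}$. Take $\chi$ as above with $\rho=r/4$ and $\rho'=r/3$. The symmetry of $\mu$ gives, after mollification in time,

$$\iint Av\,\chi^2\partial_tv=\iint\big(2\chi\,\partial_tv\,\mu\nabla v\cdot\nabla\chi-\chi\,\partial_t\chi\,\mu\nabla v\cdot\nabla v\big).$$

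Multiply (3.4) by $\chi^2\partial_tv$ and use $\partial_tu\,\partial_tv\ge|\partial_tw|^2/\xi^\bullet$. We find
$$\iint\chi^2|\partial_tw|^2\le c\iint_{C_{r/3}}(g^2+r^{-2}|\nabla v|^2)\le cr^{d-2}\Theta^2 .\qquad\square$$

**Corollary 3.4.** *There is $p_0>2$ such that $r^2\langle\partial_tw\rangle_{p_0;C_{r/8}}\le c\Theta$.*

*Proof.* Let $g=|\partial_tw|+\|f\|_{L^\infty(C_r)}$. On every cylinder $C_{4\rho}(z')\subset C_r$ we have $O_{4\rho}[w](z')\le32\rho^2\langle\partial_tw\rangle_{1;C_{4\rho}(z')}$. Lemma 3.3 therefore gives
$$\langle g\rangle_{2;C_\rho(z')}\le c\langle g\rangle_{1;C_{4\rho}(z')}.$$
Extend $g$ by zero outside $\Omega$. By Proposition 2.1 (i), the same inequality holds on parabolic cylinders of $\mathbb R^{1+d}$, with $9$ in place of $4$. Gehring's lemma [15, Proposition 1.3] and a covering argument yield $\langle g\rangle_{p_0;C_{r/8}}\le c\langle g\rangle_{2;C_{r/4}}$ for some $p_0>2$. Now apply Lemma 3.3 again. □

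From now on we fix $p_0\in(2,2+4/d]$ for which both Lemma 3.1 and Corollary 3.4 hold. We call a pair $(s_*,p_*)$ *admissible* if $p_0\le p_*\le s_*<\infty$, and we put

$$\kappa(s_*,p_*)=\frac1{s_*}+\frac{p_0-1}{p_*}.$$

The reciprocals of an admissible pair lie in the triangle spanned by those of the three pairs

$$(\infty,\infty),\quad(p_0,p_0),\quad(\infty,p_0).\tag{3.6}$$

On this triangle $\kappa$ is affine, with values $0$, $1$ and $1-1/p_0$ at the vertices.

**Proposition 3.5.** *If $(s_*,p_*)$ is admissible and $0<\epsilon\le1/64$, then*

$$\big\langle O_{\epsilon r}[w]\big\rangle_{s_*,p_*;C_{r/32}}\le c\,\epsilon^{2\kappa(s_*,p_*)}\,\Theta .$$

*Proof.* For $|h|\le2\epsilon^2r^2$ let $\delta_hw(t_1,y)=w(t_1+h,y)-w(t_1,y)$. We claim that

$$\langle\delta_hw\rangle_{s_*,p_*;C_{r/16}}\le c\,\epsilon^{2\kappa(s_*,p_*)}\Theta .$$

For the first pair in (3.6) this is Lemma 3.3. For the other two, write $\delta_hw$ as an integral of $\partial_tw$ and use Corollary 3.4. Hölder's inequality then gives the claim for all admissible pairs.

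On $C_{r/32}$, the function $O_{\epsilon r}[w]$ is bounded by $c$ times an average of translates of the functions $1_{C_{r/16}}|\delta_hw|$. Minkowski's inequality completes the proof. □

### 3.3. A comparison estimate

On $\mathbb R\times\Omega$ let $\mathcal H=\partial_t+1+A$, so that $(e^{-\sigma\mathcal H}g)(t)=e^{-\sigma(1+A)}g(t-\sigma)$. The resolvents $(1+\tau\mathcal H)^{-1}$, $\tau>0$, and the negative powers of $\mathcal H$ are integrals of this semigroup. In particular, they are *causal*: their output before a time $t$ depends only on their input before $t$.

Fix an integer $N\ge d/2+2$. For $k\ge0$ put

$$r_k=2^{-k},\qquad\tau_k=r_k^2,\qquad P_k=(1+\tau_k\mathcal H)^{-N},\qquad P_k^\pm=P_k\pm P_{k-1},$$

where $P_{-1}=0$. Since $\sum_{k\le n}P_k^-P_k^+=P_n^2$, we have

$$g=\sum_{k\ge0}P_k^-P_k^+g\qquad\text{for } g\in L^2(\mathbb R\times\Omega).\tag{3.7}$$

Moreover, $P_k=\frac1{(N-1)!}\int_0^\infty\sigma^{N-1}e^{-\sigma}e^{-\sigma\tau_k\mathcal H}d\sigma$. By Proposition 2.1 (ii), the operators $P_k^\pm$ and $\tau_k\partial_tP_k^+$ thus have kernels bounded by

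$$c\,r_k^{-d-2}\,e^{-|z-z'|/(cr_k)}\,1_{\{t'<t\}} .\tag{3.8}$$

Operators with such kernels are dominated by $cM$.

**Proposition 3.6.** *Let $(s_*,p_*)$ be admissible and $\kappa=\kappa(s_*,p_*)$. Let $J=(t_0,t_1)$ with $|J|\le T+8$. Let $u_1,u_2$ be strong solutions on $J$ for the same $K$, with $u_1(t_0)=u_2(t_0)$. Suppose that $f_1-f_2=\sum_kP_k^-g_k$ in $L^2(J\times\Omega)$, where the $g_k\in L^2(\mathbb R\times\Omega)$ vanish for $t<t_0$. Then*

$$\|w_1-w_2\|_{L^{s_*'}(J;L^{p_*'})}\le c\sum_k|J|^{1-\kappa}\tau_k^\kappa\,\|g_k\|_{L^{s_*'}(J;L^{p_*'})}.$$

*Proof.* Let $\varphi$ be bounded, and let $\psi$ be as in (3.3), extended by zero. Then
$$\iint(u_1-u_2)\varphi=\sum_k\iint g_k\,T_k\varphi,\qquad T_k\varphi:=((P_k^-)^*\psi)|_J .$$
The coefficient $a$ is fixed, so $T_k$ is linear. As $|w_1-w_2|\le\xi^\bullet|u_1-u_2|$, it suffices to prove

$$\|T_k\|_{\mathcal L(L^{s_*}(J;L^{p_*}))}\le c|J|^{1-\kappa}\tau_k^\kappa .\tag{3.9}$$

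By the Riesz–Thorin theorem for mixed norms, we only need to check the three pairs in (3.6). For $(\infty,\infty)$, (3.9) is the supremum bound of Lemma 3.1.

For the other two pairs, write $P_k^-=\tau_k(1+\tau_k\mathcal H)^{-1}R_k\mathcal H$, where

$$R_0=\mathcal H^{-1}(1+\mathcal H)^{1-N},\qquad R_k=3\sum_{i=0}^{N-1}(1+\tau_k\mathcal H)^{-i}(1+4\tau_k\mathcal H)^{i-N}\quad(k\ge1).$$

The $R_k$ are causal and uniformly bounded on $L^{p_0}(\mathbb R\times\Omega)$. Since $\psi(t_1)=0$, we have
$$T_k\varphi=\tau_k(1+\tau_k\mathcal H^*)^{-1}R_k^*(1_J\mathcal H^*\psi)\quad\text{on }J.$$
Lemma 3.1 gives $\|\mathcal H^*\psi\|_{L^{p_0}(J\times\Omega)}\le c\|\varphi\|_{L^{p_0}(J\times\Omega)}$, which settles the pair $(p_0,p_0)$.

By Hölder's inequality in time, $(1+\tau_k\mathcal H^*)^{-1}$ maps $L^{p_0}(\mathbb R;L^{p_0})$ to $L^\infty(\mathbb R;L^{p_0})$ with norm at most $c\tau_k^{-1/p_0}$. Together with $\|\varphi\|_{L^{p_0}(J\times\Omega)}\le|J|^{1/p_0}\|\varphi\|_{L^\infty(J;L^{p_0})}$, this settles the pair $(\infty,p_0)$. □

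### 3.4. Maximal parabolic regularity

Let $s,p\in(1,\infty)$ and $\zeta\in(0,2)$, and put $\nu=\zeta/2$ and $\gamma=1-\nu$. We assume

$$\frac1{\max\{2,p\}}+\frac1{\max\{2,p,s\}}\ge\gamma,\qquad\frac1{\max\{2,p'\}}+\frac1{\max\{2,p',s'\}}\ge\nu .\tag{3.10}$$

If $2\le p\le s$ or $s\le p\le2$, this is exactly (1.3).

Under (3.10) there are admissible pairs $(s_1,p_1)$ and $(s_2,p_2)$ such that, with $\kappa_i=\kappa(s_i,p_i)$,

$$s_1>s,\quad p_1>p,\quad\kappa_1>\gamma,\qquad\qquad s_2>s',\quad p_2>p',\quad\kappa_2>\nu .\tag{3.11}$$

Indeed, consider the value of $\kappa$ at $(\max\{p_0,p,s\},\max\{p_0,p\})$. If $p,s<p_0$, it equals $1$. Otherwise it is strictly larger than the left-hand side of the first inequality in (3.10), because $p_0>2$. A slight increase of both exponents gives $(s_1,p_1)$. The second pair is found in the same way.

Let $E=L^s(\mathbb R;L^p)$ and $\|(g_k)\|_{E(\ell^2)}=\|(\sum_k|g_k|^2)^{1/2}\|_E$. We abbreviate

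$$\mathbb X=L^s(I;H_A^{-\zeta,p}),\qquad\mathbb Y=L^s(I;H_A^{2-\zeta,p}).$$

Let $\mathcal F$ be the span of the functions $\eta(t)v(x)$ with $\eta\in C_c^\infty(I)$ and $v\in(1+A)^{-1}L^\infty$. This space is dense in $\mathbb X$. For $f\in\mathcal F$, both $f$ and $\mathcal Hf$ belong to $L^2\cap L^\infty$.

Given $f\in\mathcal F$, let $w$ be the solution from Proposition 3.2. With $\delta=\min\{\nu,\kappa_2-\nu\}$, define for $j\ge0$

$$X_j=1_{\{t<T+\tau_j\}}\,\tau_j^{-\gamma}O_{r_j}[w],\qquad D_j=\sum_{k\ge0}4^{-\delta|j-k|}M_{s_2',p_2'}(\tau_k^\nu P_k^+f).$$

Each $X_j$ is bounded and has bounded support. Young's convolution inequality and Lemmas A.1 (i) and B.1 give

$$\|(D_j)\|_{E(\ell^2)}\le c\|(\tau_k^\nu P_k^+f)\|_{E(\ell^2)}\le c\|f\|_{\mathbb X}.\tag{3.12}$$

**Proposition 3.7.** *There is $m\in\mathbb N$, independent of $K$ and $f\in\mathcal F$, such that for all $0\le i\le n$*

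$$\|(X_{j+m})_{i\le j\le n}\|_{E(\ell^2)}\le\tfrac12\|(X_j)_{i\le j\le n}\|_{E(\ell^2)}+c\|(D_j)_{i\le j\le n}\|_{E(\ell^2)} .$$

*Proof.* Fix $j$ and $z$, and write $C=C_{2r_j}(z)=J\times G$.

*Step 1: The comparison solution.* Define
$$f_C=\sum_{k\ge j}P_k^-(1_CP_k^+f).$$
We have $P_k^+f=2f+O(\tau_k)$ in $L^2\cap L^\infty$, and the sum of the $P_k^-$ telescopes. Hence the series converges in $L^2$, and its sum is bounded. By causality, $f_C$ vanishes for $t<\max\{0,\inf J\}$.

Let $\tilde w$ be the solution from Proposition 3.2 with right-hand side $f-f_C$. It is bounded on $J\times\Omega$ and agrees with $w$ up to the time $\inf J$. Since $|J|=8\tau_j$, Proposition 3.6 gives

$$\langle w-\tilde w\rangle_{1;C}\le c\sum_{k\ge j}\tau_j^{1-\kappa_2}\tau_k^{\kappa_2-\nu}\langle\tau_k^\nu P_k^+f\rangle_{s_2',p_2';C}\le c\,\tau_j^\gamma D_j(z).\tag{3.13}$$

*Step 2: Its right-hand side.* By (3.7),

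$$f-f_C=\sum_{k<j}P_k^-P_k^+f+\sum_{k\ge j}P_k^-\big((1-1_C)P_k^+f\big).$$

We estimate each term on $C_{r_j}(z)$ by (3.8). A term with $k<j$ is at most $cM(P_k^+f)(z)$. In a term with $k\ge j$, the integration variable stays at distance at least $r_j$ from $C_{r_j}(z)$. Such a term is therefore at most $c\exp(-2^{k-j}/c)\,M(P_k^+f)(z)$. Summation yields

$$\tau_j\|f-f_C\|_{L^\infty(C_{r_j}(z))}\le c\,\tau_j^\gamma D_j(z).\tag{3.14}$$

*Step 3: Contraction.* Let $m\ge6$. By (3.13),
$$O_{r_j}[\tilde w](z)\le O_{r_j}[w](z)+c\tau_j^\gamma D_j(z),$$
and on $C_{r_j/32}(z)$ we have
$$O_{r_{j+m}}[w]\le O_{r_{j+m}}[\tilde w]+c\,2^{m(d+2)}\tau_j^\gamma D_j(z).$$
Apply Proposition 3.5 to $\tilde w$ with $\epsilon=2^{-m}$, use (3.14), and divide by $\tau_{j+m}^\gamma$. The result is

$$\langle X_{j+m}\rangle_{s_1,p_1;C_{r_j/32}(z)}\le c\,4^{-m(\kappa_1-\gamma)}X_j(z)+c_mD_j(z),$$

where the first constant is independent of $m$. The cutoff in $X_j$ causes no loss, since the left-hand side vanishes for $t\ge T+\tau_j$.

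Now take the norm of $E(\ell^2)$ and apply Lemma A.1 (ii) on the left. As $\kappa_1>\gamma$, the assertion follows for large $m$. □

We can now prove the main result.

**Theorem 3.8.** *Let Assumptions 1–3 hold, and let $s,p\in(1,\infty)$ and $\zeta\in(0,2)$ satisfy (3.10). The map $(K,f)\mapsto w$, defined on $\mathcal K\times\mathcal F$ by Proposition 3.2, has a unique sequentially continuous extension*

$$\mathcal S\colon\mathcal K\times L^s(I;H_A^{-\zeta,p})\to L^s(I;H_A^{2-\zeta,p}).$$

*The function $u$ with $K(\cdot,u)=w=\mathcal S(K,f)$ solves (3.1) with $u(0)=0$, and*

$$\|\partial_tu\|_{L^s(I;H_A^{-\zeta,p})}+\|w\|_{L^s(I;H_A^{2-\zeta,p})}\le c\|f\|_{L^s(I;H_A^{-\zeta,p})}$$

*with $c$ independent of $K\in\mathcal K$. For bounded $f$, it is the strong solution. If $s,p\ge2$, it is the only solution in $L^2(I\times\Omega)$.*

*Proof.* *Step 1: A Lipschitz estimate in $L^1$.* Let $f_1,f_2\in\mathcal F$. Apply Proposition 3.6 with the pair $(s_2,p_2)$, with $J=(0,T+2)$ and with $g_k=P_k^+(f_1-f_2)$. By (3.11) and (3.12),

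$$\|w_1-w_2\|_{L^1((0,T+2)\times\Omega)}\le c\sum_k\tau_k^{\kappa_2-\nu}\|\tau_k^\nu g_k\|_E\le c\|f_1-f_2\|_{\mathbb X}.\tag{3.15}$$

*Step 2: Summing the oscillations.* Let $f\in\mathcal F$. Estimate (3.15) with $f_2=0$ gives $\|X_j\|_E\le c\|f\|_{\mathbb X}$ for $j<m$. By Proposition 3.7 and (3.12), the finite numbers $b_n=\|(X_j)_{j\le n}\|_{E(\ell^2)}$ satisfy $b_n\le\frac12b_n+c\|f\|_{\mathbb X}$. Thus

$$\|(X_j)\|_{E(\ell^2)}\le c\|f\|_{\mathbb X}.\tag{3.16}$$

*Step 3: From regularity in time to regularity in space.* Let $v=w-u$, so that $\mathcal Hw=f+w+\partial_tv$. Put $G_k=1_I\,\tau_k^\nu\,\partial_tP_k^+v$. We claim that

$$|G_k|\le cMX_k .\tag{3.17}$$

Let $\bar v$ be the convolution of $v$ in time with a standard mollifier supported in $(0,\tau_k/2)$. The time increments of $v$ are bounded by $c$ times those of $w$. Hence

$$|v-\bar v|+\tau_k|\partial_t\bar v|\le c\,o_k,\qquad o_k(t,x):=\frac1{\tau_k}\int_0^{\tau_k/2}|w(t,x)-w(t-h,x)|\,dh .$$

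Write
$$\tau_k\partial_tP_k^+v=\tau_k\partial_tP_k^+(v-\bar v)+P_k^+(\tau_k\partial_t\bar v).$$
It follows that $\tau_k^\gamma|G_k|$ is at most the integral of $1_{\{t'<T\}}o_k$ against $cr_k^{-d-2}e^{-|z-z'|/(cr_k)}$. This kernel changes by a bounded factor when $z'$ moves by $r_k$. By Fubini's theorem we may therefore replace $1_{\{t'<T\}}o_k$ by its mean over $C_{r_k/2}(z')$. That mean is at most $c\tau_k^\gamma X_k(z')$, which proves (3.17).

By (3.16), (3.17) and Lemma A.1 (i), we have $\|(G_k)\|_{E(\ell^2)}\le c\|f\|_{\mathbb X}$. Apply (3.7) to $1_I\partial_tv$ and use causality. On $I$ this gives

$$(1-\mathcal H^{-1})w=\mathcal H^{-\gamma}\Big(\mathcal H^{-\nu}f+\sum_k\tau_k^{-\nu}\mathcal H^{-\nu}P_k^-G_k\Big).\tag{3.18}$$

By Lemma B.1, the right-hand side is a bounded linear function of $(f,(G_k))\in\mathbb X\times E(\ell^2)$ with values in $\mathbb Y$. The operator $\mathcal H^{-1}$ has norm at most $1-e^{-T}$ both on $\mathbb Y$ and on $L^2(I\times\Omega)$. A Neumann series thus yields $\|w\|_{\mathbb Y}\le c\|f\|_{\mathbb X}$. The bound for $\partial_tu=f-Aw$ follows.

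*Step 4: Continuity.* Let $K_n\to K$, and let $f_n\in\mathcal F$ converge in $\mathbb X$. We show that the solutions $w_n$ converge in $\mathbb Y$.

For a fixed right-hand side in $\mathcal F$, identity (3.3) and dominated convergence show that the solutions for $K_n$ converge in $L^2(I\times\Omega)$ to the solution for $K$. Since (3.15) is uniform in $K$, both $u_n$ and $w_n$ converge in $L^1(I\times\Omega)$. By (3.8), the functions $G_k^{(n)}$ then converge in $E$ for each fixed $k$.

The map $f\mapsto(D_j)$ is sublinear and bounded, so $(D_j^{(n)})$ converges in $E(\ell^2)$. Its tails are therefore small uniformly in $n$. By (3.16) and Proposition 3.7, the finite nonincreasing sequence
$$\beta_i=\sup_n\|(X_j^{(n)})_{j\ge i}\|_{E(\ell^2)}$$
satisfies $\beta_{i+m}\le\frac12\beta_i+o(1)$. Hence $\beta_i\to0$. By (3.17), the tails of $(G_k^{(n)})$ are uniformly small as well. Thus $(G_k^{(n)})$ converges in $E(\ell^2)$, and (3.18) shows that $w_n$ converges in $\mathbb Y$.

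Interlacing two sequences shows that the limit depends only on $K$ and $\lim f_n$. This defines $\mathcal S$, and a diagonal argument gives its continuity. The equation, the initial condition and the estimate pass to the limit. The last two assertions follow from (3.3); note that a bounded $f$ can be approximated from $\mathcal F$ in $\mathbb X$ and in $L^2(I\times\Omega)$ simultaneously. □

**Corollary 3.9.** *Let the geometry be Gröger regular, let $4/3\le p\le4$, and let $1+A\colon W_D^{1,p}\to W_D^{-1,p}$ be an isomorphism. For all $\xi\in\Xi$, $f\in L^p(I;W_D^{-1,p})$ and $u_0\in W_D^{1,p}$, the problem $\partial_tu-\nabla\cdot\xi(u)\mu\nabla u=f$, $u(0)=u_0$, has a solution with*

$$\|u\|_{W^{1,p}(I;W_D^{-1,p})\cap L^p(I;W_D^{1,p})}\le c\big(\|f\|_{L^p(I;W_D^{-1,p})}+\|u_0\|_{W_D^{1,p}}\big),$$

*where $c$ is independent of $\xi$. If $u_0=0$ and $\xi_n\rightharpoonup^*\xi$, these solutions satisfy $\xi_n(u_n)\nabla u_n\to\xi(u)\nabla u$ strongly in $L^p(I\times\Omega)$.*

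*Proof.* Let $K(u)=\int_0^u\xi$. Both $K$ and $K^{-1}$ act boundedly on $W_D^{1,p}$ by composition. The function $u-u_0$ has to solve (3.1) with the nonlinearity $(x,v)\mapsto K(u_0(x)+v)-K(u_0(x))$, which belongs to $\mathcal K$, and with right-hand side $f-AK(u_0)$. Apply Theorem 3.8 with $s=p$ and $\zeta=1$, and use Remark 2.2. □

*Remark 3.10.* If $\min\{s,p\}<2$, the solution in Theorem 3.8 is the unique limit of strong solutions. We do not claim uniqueness among all distributional solutions. If $p$ does not lie between $2$ and $s$, we do not know whether (3.10) is necessary.

## 4. Sharpness of the range of exponents

In this section we assume that $\mu=\mathrm{Id}$ on a ball in $\Omega$, which we center at the origin. Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{d-2}$. Fix a smooth function $\chi(x)=\chi_1(x')\chi_2(x'')\ge0$ supported in this ball, with $\chi_1=1$ near $0$ and $\chi_2\not\equiv0$. If $d=2$, we take $\chi_2=1$.

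**Lemma 4.1.** *Let $1<p<\infty$ and $0<\zeta<2$. If $\Phi\in C(\mathbb R^2)$ is not harmonic, then for all small $\ell>0$*
$$\|\chi\,\Phi(x'/\ell)\|_{2-\zeta,p}\ge c^{-1}\ell^{\,2/p-2+\zeta}.$$

*Proof.* Choose $\varphi_0\in C_c^\infty(\mathbb R^2)$ with $\int\Phi\,\Delta\varphi_0=1$, and let $\varphi=\varphi_0(x'/\ell)\chi_2(x'')$. Then
$$\int\chi\,\Phi(x'/\ell)\,(1+A)\varphi=-\int\chi_2^2+O(\ell^2).$$
The modulus of the left-hand side is at most $\|\chi\Phi(x'/\ell)\|_{2-\zeta,p}\|\varphi\|_{\zeta,p'}$. Finally, the moment inequality gives
$$\|\varphi\|_{\zeta,p'}\le c\|\varphi\|_{0,p'}^{1-\zeta/2}\|\varphi\|_{2,p'}^{\zeta/2}\le c\,\ell^{\,2/p'-\zeta}.\qquad\square$$

**Theorem 4.2.** *Let $s,p\in(1,\infty)$ and $\zeta\in(0,2)$ violate (1.3). Then there is a positive function $\xi$ with two values for which the strong solutions with $u(0)=0$ behave as follows.*

(i) *If $1/s+1/p<1-\zeta/2$, there is a bounded $f$ with $K(u)\notin L^s(I;H_A^{2-\zeta,p})$.*

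(ii) *If $1/s+1/p>2-\zeta/2$, there is no constant $c$ for which (1.2) holds for all bounded $f$.*

*Proof.* For $\alpha\in(0,1)$ we take $K$, $w^\flat$ and $w^\sharp$ from Lemma C.1, and put $u^\flat=K^{-1}(w^\flat)$ and $u^\sharp=K^{-1}(w^\sharp)$. Since $K$ is positively homogeneous, it commutes with multiplication by nonnegative cutoff functions.

(i) Choose $\alpha$ with $\alpha/2+1/s+1/p\le1-\zeta/2$. Let $w=t\chi(x)w^\flat(t-T,x')$. The corresponding right-hand side is
$$f=\chi u^\flat-t\,(2\nabla\chi\cdot\nabla w^\flat+w^\flat\Delta\chi).$$
It is bounded, because $\nabla\chi\cdot\nabla w^\flat$ vanishes near $x'=0$. By uniqueness on $(0,T')$ for every $T'<T$, the function $K^{-1}(w)$ is the strong solution. Lemma 4.1 gives $\|w(t)\|_{2-\zeta,p}\ge c^{-1}(T-t)^{-1/s}$ for $t$ near $T$, which proves (i).

(ii) Choose $\alpha$ with $\beta:=1/s+1/p-2+(\zeta-\alpha)/2>0$. With $W$ from Lemma C.1 we have
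$$\chi u^\sharp=-A(\chi W)-2\nabla\chi\cdot\nabla W-W\Delta\chi .$$
Hence $\|\chi u^\sharp(t)\|_{-2,p}\le ct^{1/p-\alpha/2}$ for $t\le1$. Also $\|\chi u^\sharp(t)\|_{0,p}\le ct^{1/p-1-\alpha/2}$. The moment inequality yields

$$\|\chi u^\sharp(t)\|_{-\zeta,p}\le c\,t^{\beta+1-1/s}.\tag{4.1}$$

Let $\eta\colon\mathbb R\to[0,1]$ be smooth, with $\eta=0$ on $(-\infty,1]$ and $\eta=1$ on $[2,\infty)$. For small $h$ and $0<\tau<h/4$, consider $w=\eta(t/\tau)\chi w^\sharp$ on $(h-T,h)$. We identify this interval with $I$ by translation. The right-hand side

$$f=\tau^{-1}\eta'(t/\tau)\chi u^\sharp-\eta(t/\tau)(2\nabla\chi\cdot\nabla w^\sharp+w^\sharp\Delta\chi)$$

is bounded. We estimate its first term by (4.1). Its second term has $L^p$ norm at most $ct^{1/p-1-\alpha/2}$. Using Lemma 4.1 on $(h/2,h)$ for $w$, we obtain

$$\|f\|_{\mathbb X}\le c\tau^\beta+ch^{\beta+1-\zeta/2},\qquad\|w\|_{\mathbb Y}\ge c^{-1}h^\beta .$$

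Let first $\tau\to0$ and then $h\to0$. □

Theorems 3.8 and 4.2 combine to a characterization.

**Corollary 4.3.** *Let Assumptions 1 and 2 hold, with $\mu=\mathrm{Id}$ on some ball. Let $0<\zeta<2$, $1<s<\infty$, and let $p$ lie between $2$ and $s$. Then the following are equivalent.*

(i) *For all $0<\xi_\bullet\le\xi^\bullet$ there is $c$ such that (1.2) holds for all $\xi\in\Xi$ and all bounded $f$.*

(ii) *Condition (1.3) holds.*

*Remark 4.4.* Smoothness of $\xi$ does not restore (1.2). Let $\xi_1$ be smooth and positive, and let it agree with the function $\xi$ of Theorem 4.2 outside $[-1,1]$. By scaling $u$, estimate (1.2) for $\xi_1$ would hold with the same constant for all $\xi_n=\xi_1(n\,\cdot)$. By (3.3) and weak lower semicontinuity it would then hold for $\xi$.

The same limit, together with Theorem 4.2 (i) for $\zeta=1$, shows that the equi-Lipschitz hypothesis in [6, Theorem 3.20] cannot simply be omitted. Indeed, that theorem bounds the states in $L^s(I;W^{1,p}_D)$ for exponents with $1/s+1/p<1/2$.

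## 5. Stability analysis for the optimal control problem

We return to (1.1) under Assumptions 1–3 and the following one.

**Assumption 4.** *The set $Q_{ad}\subset L^2(\Lambda)$ is nonempty, closed and convex, where $\Lambda$ is a measure space. The operator $B\colon L^2(\Lambda)\to L^2(I;W_D^{-1,2})$ is linear and bounded. Moreover, $u_0\in L^2$, $\hat u\in L^\infty(I\times\Omega)$ and $\lambda>0$.*

This includes distributed and Neumann boundary control in every dimension. In this section $\|\cdot\|_n$ is the norm of $L^n(I\times\Omega)$, and $\|\cdot\|$ is that of $L^2(\Lambda)$.

For $\xi\in\Xi$, the Euler scheme tested with $w^i$ yields a state
$$S_\xi(q)\in W^{1,2}(I;W_D^{-1,2})\cap L^2(I;W_D^{1,2})$$
of norm at most $c(1+\|q\|)$. It is unique by (3.3). By the Aubin–Lions lemma, $S_\xi$ maps weakly convergent sequences to sequences that converge in $L^2(I\times\Omega)$. Hence $j_\xi(q)=J(S_\xi(q),q)$ attains its minimum on every nonempty, bounded, closed and convex set.

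Let $\xi,\tilde\xi\in\Xi$ and $1\le r\le\infty$. Put $\varepsilon=\|\tilde\xi-\xi\|_{L^r(\mathbb R)}$ and $e(u)=\int_0^u(\tilde\xi-\xi)$. Then

$$|e(u_1)-e(u_2)|\le\varepsilon|u_1-u_2|^{1-1/r}.\tag{5.1}$$

**Lemma 5.1.** *For $q,q'$ in a bounded set, and uniformly in $\xi,\tilde\xi\in\Xi$,*

$$\|S_\xi(q)-S_\xi(q')\|_2\le c\|q-q'\|,\qquad\|S_{\tilde\xi}(q)-S_\xi(q)\|_{p_0}\le c\|e(S_\xi(q))\|_{p_0}\le c\varepsilon .$$

*Proof.* Use (3.3) and Lemma 3.1, with $n=2$ and $n=p_0'$, respectively. For the last inequality, note that $|e(u)|\le\varepsilon(1+|u|)$. The states are bounded in $L^{p_0}(I\times\Omega)$ because $p_0\le2+4/d$. □

We consider a control $\bar q\in Q_{ad}$ with quadratic growth. That is, for some $\delta_0,\rho_0>0$,

$$j_\xi(q)\ge j_\xi(\bar q)+\delta_0\|q-\bar q\|^2\quad\text{for all }q\in\mathcal U:=\{q\in Q_{ad}:\|q-\bar q\|\le\rho_0\}.\tag{5.2}$$

In the setting of [6], this follows from the second order sufficient condition [6, Theorem 4.12], and the state is continuous on $\bar I\times\bar\Omega$.

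**Theorem 5.2.** *Let Assumptions 1–4 hold and let $\xi\in\Xi$ be locally Lipschitz. Suppose that $\bar q$ satisfies (5.2) and that $\bar u=S_\xi(\bar q)\in C(\bar I\times\bar\Omega)$. Let $1\le r\le\infty$. Then there is $c$ such that for all $\tilde\xi\in\Xi$ with $\varepsilon=\|\tilde\xi-\xi\|_{L^r(\mathbb R)}\le1$, every minimizer $\tilde q$ of $j_{\tilde\xi}$ on $\mathcal U$ satisfies*

$$\|\tilde q-\bar q\|\le c\,\varepsilon^{r/(r+1)} .$$

*For $r=\infty$ the exponent is $1$. For small $\varepsilon$, the control $\tilde q$ is a local solution of the perturbed problem.*

*Proof.* *Step 1: The adjoint state.* Let $\psi$ solve
$$-\partial_t\psi+\xi(\bar u)A\psi=\bar u-\hat u,\qquad\psi(T)=0.$$
For $1<n<\infty$, the map $t\mapsto\xi(\bar u(t))A$ is continuous from $\bar I$ into $\mathcal L(H_A^{2,n},L^n)$. Each of its values has maximal regularity by Proposition 2.1 (iii). By [2, Theorem 7.1], such a family has nonautonomous maximal regularity. Hence $\|A\psi\|_n<\infty$ for all $n<\infty$.

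*Step 2: An expansion of the objective.* Define

$$R(y)=\int_{\bar u}^y(\xi(\eta)-\xi(\bar u))\,d\eta,\qquad F(y)=\tfrac12\|y-\bar u\|_2^2-\iint R(y)A\psi .$$

For $y=S_{\tilde\xi}(q)$, the difference $v=y-\bar u$ solves
$$\partial_tv+A\big(\xi(\bar u)v+R(y)+e(y)\big)=B(q-\bar q).$$
Testing with $\psi$ gives

$$j_{\tilde\xi}(q)=L(q)+F(y)-\iint e(y)A\psi,\tag{5.3}$$

where $L(q)=\frac12\|\bar u-\hat u\|_2^2+\frac\lambda2\|q\|^2+\int_I\langle B(q-\bar q),\psi\rangle$ does not depend on $\tilde\xi$.

Since $\bar u$ and $\xi$ are bounded, we have $|\xi(\eta)-\xi(\bar u)|\le c|\eta-\bar u|$ for all $\eta$. As $p_0>2$, Step 1 and Hölder's inequality give

$$|F(y_1)-F(y_2)|\le c\|y_1-y_2\|_{p_0}\big(\|y_1-\bar u\|_2+\|y_2-\bar u\|_2\big).$$

Subtract from (5.3) the same identity with $\tilde\xi=\xi$, and use Lemma 5.1. For $q\in\mathcal U$ this yields

$$\Big|j_\xi(q)-j_{\tilde\xi}(q)-\iint e(S_{\tilde\xi}(q))A\psi\Big|\le c\varepsilon(\varepsilon+\|q-\bar q\|).\tag{5.4}$$

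*Step 3: Conclusion.* Let $\rho=\|\tilde q-\bar q\|$. We use (5.2) and the optimality of $\tilde q$, then (5.4), and finally (5.1) with Lemma 5.1:

$$\begin{aligned}\delta_0\rho^2&\le(j_\xi-j_{\tilde\xi})(\tilde q)-(j_\xi-j_{\tilde\xi})(\bar q)\\&\le c\varepsilon(\varepsilon+\rho)+\|A\psi\|_2\,\|e(S_{\tilde\xi}(\tilde q))-e(S_{\tilde\xi}(\bar q))\|_2\\&\le c\varepsilon(\varepsilon+\rho+\rho^{1-1/r}).\end{aligned}$$

Young's inequality gives the asserted rate. For small $\varepsilon$ we have $\rho<\rho_0$, so $\tilde q$ is a local solution. □

**Proposition 5.3.** *For every $r\in[1,\infty]$, the exponent $r/(r+1)$ in Theorem 5.2 is optimal.*

*Proof.* Let $0\in\Omega$, $\mu=\mathrm{Id}$, $\xi=\xi_\bullet=1$, $\xi^\bullet=2$, $u_0=0$ and $Q_{ad}=[-1,1]\subset\mathbb R$. Take $v\in C_c^\infty(I\times\Omega)$ with $v=x_1$ near $(T/2,0)$. Put $Bq=qg$ with $g=\partial_tv+Av$.

The distribution $Av^+$ has a singular part, so it is not a multiple of $g$. Hence there is $\psi\in C_c^\infty(I\times\Omega)$ with $\iint g\psi=0$ and $\iint v^+A\psi=1$. Let $\hat u=\partial_t\psi-A\psi$. Then $\psi$ is the adjoint state for $\bar q=0$, and
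$$j_\xi(q)=j_\xi(0)+\tfrac12(\lambda+\|v\|_2^2)q^2 .$$

For small $h>0$ let $\tilde\xi=1+h1_{(0,h)}$. Then $\varepsilon=h^{1+1/r}$ and $e(y)=h\min\{y^+,h\}$. By Lemma 5.1, the state $y=S_{\tilde\xi}(q)$ satisfies $\|y-qv\|_2\le ch|q|$. By (5.3),

$$j_{\tilde\xi}(q)-j_\xi(0)=\tfrac\lambda2q^2+\tfrac12\|y\|_2^2-\iint e(y)A\psi .$$

This expression is at least $-ch|q|$ for all $q$. For $0\le q\le h/\|v\|_\infty$ it is at most $cq^2-hq+ch^2q$. Its minimum is therefore at most $-h^2/c$. Consequently, every minimizer satisfies $|\tilde q|\ge h/c=\varepsilon^{r/(r+1)}/c$. □

## Appendix A. Maximal functions

Here $E=L^s(\mathbb R;L^p)$ with $s,p\in(1,\infty)$.

**Lemma A.1.**

(i) *If $1\le s_*\le p_*<\min\{2,p\}$ and $s_*<s$, then $\|(M_{s_*,p_*}g_k)\|_{E(\ell^2)}\le c\|(g_k)\|_{E(\ell^2)}$.*

(ii) *If $\max\{2,p\}<p_*\le s_*<\infty$ and $s_*>s$, then for all radii $\rho_k\in(0,1]$*
$$\|(g_k)\|_{E(\ell^2)}\le c\big\|\big(\langle g_k\rangle_{s_*,p_*;C_{\rho_k}(\cdot)}\big)\big\|_{E(\ell^2)},$$
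*with $c$ independent of the radii.*

*Proof.* (i) Extend $g$ by zero, and let $M_t$ and $M_x$ be the Hardy–Littlewood operators in time and space. Then
$$M_{s_*,p_*}g\le c\big(M_t(M_x|g|^{p_*})^{s_*/p_*}\big)^{1/s_*}.$$
The lattice maximal operator is bounded on $L^n(\mathbb R^i;Z)$ for $1<n<\infty$ and every UMD function space $Z$; see [26]. Apply this to $M_x$ on $L^{p/p_*}(\mathbb R^d;\ell^{2/p_*})$, and to $M_t$ on $L^{s/s_*}(\mathbb R;L^{p/s_*}(\ell^{2/s_*}))$.

(ii) Proposition 2.1 (i), Fubini's theorem and Hölder's inequality give
$$\int|g_kh_k|\le c\int\langle g_kh_k\rangle_{1;C_{\rho_k}(z)}\,dz\le c\int\langle g_k\rangle_{s_*,p_*;C_{\rho_k}(z)}\,M_{s_*',p_*'}h_k(z)\,dz .$$
Sum over $k$, apply (i) in $L^{s'}(\mathbb R;L^{p'}(\ell^2))$, and conclude by duality. □

## Appendix B. Square function estimates

**Lemma B.1.** *For $0<\theta<1$ the operator $(1+A)^\theta\mathcal H^{-\theta}$ is bounded on $E$. Moreover,*

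$$\|(\tau_k^\theta P_k^+f)\|_{E(\ell^2)}\le c\|\mathcal H^{-\theta}f\|_E,\qquad\Big\|\sum_k\tau_k^{-\theta}\mathcal H^{-\theta}P_k^-g_k\Big\|_E\le c\|(g_k)\|_{E(\ell^2)} .$$

*Proof.* On $E$, the operator $\partial_t$ has a bounded $H^\infty$-calculus on every sector of half-angle $\omega_1>\pi/2$, by the vector-valued Mikhlin theorem. By Proposition 2.1 (iv), $1+A$ has one on a sector of half-angle $\omega_2<\pi/2$. Choose $\omega_1$ with $\omega_1+\omega_2<\pi$.

On a space with Pisier's property $(\alpha)$, such as $E$, two resolvent-commuting operators with bounded $H^\infty$-calculi have a bounded joint calculus on any larger pair of sectors [21]. Since $|\sigma_1+\sigma_2|\ge c^{-1}(|\sigma_1|+|\sigma_2|)$ on the product of the two sectors, the first assertion follows. It also follows that $\mathcal H$ has a bounded $H^\infty$-calculus on a sector of half-angle less than $\pi$.

On this sector the functions
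$$\phi^\pm(\sigma)=\sigma^{\pm\theta}\big((1+\sigma)^{-N}\pm(1+4\sigma)^{-N}\big)$$
decay polynomially at $0$ and at $\infty$. Hence the finite sums $\sum_k\epsilon_k\phi^\pm(\tau_k\mathcal H)$ are bounded uniformly in the signs $\epsilon_k$. The Khintchine–Kahane inequalities give
$$\|(\phi^\pm(\tau_k\mathcal H)g)\|_{E(\ell^2)}\le c\|g\|_E,$$
and the same bound holds for the adjoints on $E^*$.

For $k\ge1$ we have
$$\tau_k^\theta P_k^+=\phi^+(\tau_k\mathcal H)\mathcal H^{-\theta},\qquad\tau_k^{-\theta}\mathcal H^{-\theta}P_k^-=\phi^-(\tau_k\mathcal H).$$
This proves the first inequality and, by duality, the second. The terms with $k=0$ are covered by the boundedness of $\mathcal H^{\pm\theta}P_0$. □

## Appendix C. Self-similar solutions

The construction follows the pattern of [8, 18, 19]. We need it in two space dimensions and with a prescribed exponent.

**Lemma C.1.** *Let $0<\alpha<1$. There are $\xi_\pm>0$ and radial, nonharmonic functions $\Phi^\flat,\Phi^\sharp\in C^{1,1}_{\rm loc}(\mathbb R^2)$ with the following properties. Let $K(u)=\xi_\pm u$ for $\pm u\ge0$. Then*

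$$w^\flat=(-t)^{\alpha/2}\Phi^\flat(x'/\sqrt{-t})\quad(t<0),\qquad w^\sharp=t^{-1-\alpha/2}\Phi^\sharp(x'/\sqrt t)\quad(t>0)$$

*solve $\partial_tK^{-1}(w)=\Delta w$, and*
$$|\Phi^\flat(y)|+(1+|y|)|\nabla\Phi^\flat(y)|\le c(1+|y|)^\alpha .$$
*Moreover, $K^{-1}(w^\sharp)=\Delta W$ for a function $W=t^{-\alpha/2}W_1(x'/\sqrt t)$. The functions $\Phi^\sharp$, $W_1$ and their gradients are bounded by $ce^{-|y|^2/c}$.*

*Proof.* Let $\phi$ solve Kummer's equation
$$\sigma\phi''+(1-\sigma)\phi'+\tfrac\alpha2\phi=0,$$
and put $\sigma=|x'|^2/(4b|t|)$ with $b>0$. Direct differentiation shows that $(-t)^{\alpha/2}\phi(\sigma)$ for $t<0$, and $t^{-1-\alpha/2}e^{-\sigma}\phi(\sigma)$ for $t>0$, solve $\partial_tw=b\Delta w$ in two dimensions.

We use the confluent hypergeometric functions
$$\phi_-=-{}_1F_1(-\alpha/2;1;\cdot),\qquad\phi_+=U(-\alpha/2,1,\cdot);$$
see [24, Chapter 13]. We have $\phi_-(0)=-1$, and all other Taylor coefficients of $\phi_-$ are positive. Furthermore, $\phi_+'=\frac\alpha2U(1-\alpha/2,2,\cdot)>0$. As $\sigma\to0$, one has $\phi_+(\sigma)\sim-\log\sigma/\Gamma(-\alpha/2)\to-\infty$. As $\sigma\to\infty$, one has $\phi_+(\sigma)\sim\sigma^{\alpha/2}$ and $\phi_+'(\sigma)=O(\sigma^{\alpha/2-1})$. Thus each $\phi_\pm$ has exactly one positive zero $\sigma_\pm$, and its derivative there is positive.

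Put $\xi_\pm=1/(4\sigma_\pm)$ and

$$\Phi^\flat(y)=c^\flat_\pm\,\phi_\pm(\sigma_\pm|y|^2),\qquad\Phi^\sharp(y)=c^\sharp_\pm\,e^{-\sigma_\pm|y|^2}\phi_\pm(\sigma_\pm|y|^2)\qquad\text{for }\pm(|y|-1)\ge0 .$$

Choose the positive constants so that the radial derivatives match at $|y|=1$. Both profiles are then $C^{1,1}_{\rm loc}$, negative inside the unit disc and positive outside. The equations and the bounds for the profiles follow. Being radial and nonconstant, the profiles are not harmonic.

Finally, let $W(t)=-\int_t^\infty w^\sharp(t_1)\,dt_1$. It has the stated form, $W_1$ and $\nabla W_1$ are bounded, and $\Delta W=K^{-1}(w^\sharp)$. As $t\to0$, the function $W(t)$ converges locally uniformly on $\{x'\ne0\}$ to a multiple of $|x'|^{-\alpha}$. This limit is harmonic there, because $w^\sharp(t)\to0$ locally uniformly. Since $|x'|^{-\alpha}$ is not harmonic in the plane, the limit is zero. Therefore $W(t)=\int_0^tw^\sharp(t_1)\,dt_1$ for $x'\neq0$, which gives the Gaussian bounds for $W_1$. □

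## References

[1] H. W. Alt and S. Luckhaus, Quasilinear elliptic-parabolic differential equations, *Math. Z.*, **183** (1983), 311–341.

[2] H. Amann, Maximal regularity for nonautonomous evolution equations, *Adv. Nonlinear Stud.*, **4** (2004), 417–430.

[3] P. Auscher, N. Badr, R. Haller-Dintelmann and J. Rehberg, The square root problem for second-order, divergence form operators with mixed boundary conditions on $L^p$, *J. Evol. Equ.*, **15** (2015), 165–208.

[4] S. Bechtel, C. Mooney and M. Veraar, Counterexamples to maximal regularity for operators in divergence form, *Arch. Math. (Basel)*, **123** (2024), 199–209.

[5] Ph. Bénilan and M. G. Crandall, The continuous dependence on $\varphi$ of solutions of $u_t-\Delta\varphi(u)=0$, *Indiana Univ. Math. J.*, **30** (1981), 161–177.

[6] L. Bonifacius and I. Neitzel, Second order optimality conditions for optimal control of quasilinear parabolic equations, *Math. Control Relat. Fields*, **8** (2018), 1–34. Theorem numbers refer to INS Preprint No. 1705, Universität Bonn, 2017.

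[7] L. A. Caffarelli and I. Peral, On $W^{1,p}$ estimates for elliptic equations in divergence form, *Comm. Pure Appl. Math.*, **51** (1998), 1–21.

[8] L. A. Caffarelli and U. Stefanelli, A counterexample to $C^{2,1}$ regularity for parabolic fully nonlinear equations, *Comm. Partial Differential Equations*, **33** (2008), 1216–1234.

[9] J. A. Cañizo, L. Desvillettes and K. Fellner, Improved duality estimates and applications to reaction-diffusion equations, *Comm. Partial Differential Equations*, **39** (2014), 1185–1204.

[10] E. Casas and K. Chrysafinos, Analysis and optimal control of some quasilinear parabolic equations, *Math. Control Relat. Fields*, **8** (2018), 607–623.

[11] M. G. Cowling, Harmonic analysis on semigroups, *Ann. of Math. (2)*, **117** (1983), 267–283.

[12] N. David and B. Perthame, Free boundary limit of a tumor growth model with nutrient, *J. Math. Pures Appl.*, **155** (2021), 62–82.

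[13] H. Dong and Z. Li, On one-space dimensional parabolic equations with measurable coefficients: Sobolev estimates and the Alexandrov maximum principle, arXiv:2609.25568.

[14] M. Giaquinta, *Multiple integrals in the calculus of variations and nonlinear elliptic systems*, Princeton University Press, 1983.

[15] M. Giaquinta and M. Struwe, On the partial regularity of weak solutions of nonlinear parabolic systems, *Math. Z.*, **179** (1982), 437–451.

[16] L. T. Hoang, T. V. Nguyen and T. V. Phan, Gradient estimates and global existence of smooth solutions to a cross-diffusion system, *SIAM J. Math. Anal.*, **47** (2015), 2122–2177.

[17] F. Hoppe, H. Meinlschmidt and I. Neitzel, Global-in-time solutions for quasilinear parabolic PDEs with mixed boundary conditions in the Bessel dual scale, arXiv:2303.04659.

[18] S. Kamin, L. A. Peletier and J. L. Vázquez, On the Barenblatt equation of elasto-plastic filtration, *Indiana Univ. Math. J.*, **40** (1991), 1333–1362.

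[19] D. Kriventsov and M. Soria-Carro, A parabolic free transmission problem: flat free boundaries are smooth, arXiv:2402.16805.

[20] D. Lamberton, Équations d'évolution linéaires associées à des semi-groupes de contractions dans les espaces $L^p$, *J. Funct. Anal.*, **72** (1987), 252–262.

[21] F. Lancien, G. Lancien and C. Le Merdy, A joint functional calculus for sectorial operators with commuting resolvents, *Proc. London Math. Soc. (3)*, **77** (1998), 387–414.

[22] H. Meinlschmidt and J. Rehberg, Hölder-estimates for non-autonomous parabolic problems with rough data, *Evol. Equ. Control Theory*, **5** (2016), 147–184.

[23] G. Mingione, The Calderón–Zygmund theory for elliptic problems with measure data, *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)*, **6** (2007), 195–261.

[24] F. W. J. Olver, D. W. Lozier, R. F. Boisvert and C. W. Clark (eds.), *NIST handbook of mathematical functions*, Cambridge University Press, 2010.

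[25] E. M. Ouhabaz, *Analysis of heat equations on domains*, Princeton University Press, 2005.

[26] J. L. Rubio de Francia, Martingale and integral transforms of Banach space valued functions, in *Probability and Banach spaces*, vol. 1221 of Lecture Notes in Math., Springer, 1986, 195–222.
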